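# A CENTRAL LIMIT THEOREM FOR RECIPROCAL PAIRS IN RANDOM (0, 1)-MATRICES WITH P-STABLE MARGINALS

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** We prove that the number of reciprocal pairs in a uniformly random digraph with given out-degrees and in-degrees is asymptotically normal for every P-stable family of degrees, provided its standard deviation exceeds a fixed power of the logarithm of the number of nodes. The degrees may be dense or heavy-tailed. Under the same conditions the result holds for every sum of bounded local terms of a random (0, 1)-matrix with given marginals and at most one structural zero in each row and column.

*AMS subject classification.* 05C20, 05C80, 60F05, 62E20.

*Keywords and phrases.* Reciprocity, random (0, 1)-matrices, alternating cycles, P-stability, central limit theorem.

## 1. INTRODUCTION

A statistic of an observed (0, 1)-matrix is often judged against its distribution over all matrices with the same row and column sums. In a table of species against islands, it may count the presences that fall in a suitable habitat. In a social network, where the matrix is square and its diagonal is structurally zero, the classical example is the number of reciprocal pairs,
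$$s=\sum_{i<j}a_{ij}a_{ji}.$$

Snijders (1991) estimated the null distribution of $s$ by importance sampling. The same distribution was the main object of the Markov chain method of Rao, Jana and Bandyopadhyay (1996). Much has since been learnt about such chains, and Fu, Qin and Wang (2026) prove rapid mixing for all marginals when there are no structural zeros. Less is known about the distribution being simulated. Limit theorems for subgraph counts with given degrees have mostly relied on the configuration model or on asymptotic enumeration, and so on sparse or nearly equal degrees. Observed networks often have a few very popular actors who are densely tied to one another.

In this paper we prove a central limit theorem for $s$, and for all local statistics, without any enumeration formula. The marginals enter only through the factor $M$ by which the number of matrices can grow when one unit is transferred between two row sums or two column sums. The standard deviation is required to exceed a fixed power of the logarithm of $M$ times the order of the matrix. For P-stable families, $M$ is polynomially bounded.

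The proof compares two independent random matrices. Their difference is a union of alternating cycles, which may be very long. We cut these into short pieces that can be switched independently, without changing the joint distribution. It follows that the difference of the two values of the statistic, given their sum, is nearly a scale mixture of normal laws. Only the normal law has this property.

Section 2 states the results and deduces the limit theorem from the decomposition, which is constructed in Sections 3 and 4. Section 5 gives examples, and Section 6 discusses earlier work.

## 2. THE MAIN THEOREMS

Our matrices have order $m\times n$, and $N=m+n$. A *line* is a row or a column. Some cells are structural zeros, *at most one in each line*. This covers both Problem I (no structural zeros) and Problem II (zero diagonal) of Rao, Jana and Bandyopadhyay.

Let $\mathfrak C=\mathfrak C(\mathbf r,\mathbf c)\ne\emptyset$ be the class of (0, 1)-matrices with row sums $\mathbf r$ and column sums $\mathbf c$. Throughout, $\mathbf A$ and $\mathbf A'$ are independent uniform elements of $\mathfrak C$. Let $M$ be the largest of 1 and the ratios
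$$\frac{|\mathfrak C(\mathbf r-\mathbf e_u+\mathbf e_v,\mathbf c)|}{|\mathfrak C|},\qquad \frac{|\mathfrak C(\mathbf r,\mathbf c-\mathbf e_x+\mathbf e_y)|}{|\mathfrak C|},$$
where the $\mathbf e$'s are unit vectors. Put
$$K=\lceil 100\log_2(NM)\rceil .$$

**Definition.** A statistic is *$h$-local* if it is a sum of terms of absolute value at most 1, each term depending on at most $h$ cells and each cell occurring in at most $h$ terms.

Thus $s$ is 2-local.

**Theorem 1.** *Fix $h$. Consider a sequence of classes $\mathfrak C$ with $N\to\infty$, and $h$-local statistics $f$ whose standard deviations satisfy $\sigma\ge K^{150}$. Then $(f(\mathbf A)-Ef(\mathbf A))/\sigma$ converges in distribution to $N(0,1)$.*

**Theorem 2.** *Let $N$ exceed an absolute constant. On an extension of the probability space there is a random variable $\Gamma$ such that, given $\Gamma$, the pair $(\mathbf A,\mathbf A')$ is a function of independent fair signs $\xi_1,\dots,\xi_p$ with the following properties.*

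(i) *Reversing all the signs interchanges $\mathbf A$ and $\mathbf A'$.*

(ii) *The entries in any one cell depend on at most two signs.*

(iii) *With probability at least $1-N^{-10}$, $\Gamma$ is such that each sign affects at most $K^{49}$ cells.*

### 2.1 *A characterization of the normal law*

The next lemma is in the spirit of the Kac–Bernstein theorem (see Bryc, 1995), but it allows the sum and the difference to be dependent.

**Lemma 1.** *Let $U,U'$ be independent and identically distributed. Suppose that $\big((U+U')/2,(U-U')/2\big)$ is distributed as $(W,VG)$, where $G$ is standard normal and independent of $(W,V)$. Then $U$ is normal or constant.*

*Proof.* Add independent standard normal variables to $U$ and $U'$. The resulting variables have a smooth positive density $e^{g}$. Writing $\varphi_a$ for the $N(0,a)$ density, we have, for all $x$ and $y$,
$$2e^{g(x+y)+g(x-y)}=E\big[\varphi_{1/2}(x-W)\,\varphi_{V^2+1/2}(y)\big].$$
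For fixed $x$, the right side is the Laplace transform at $y^2$ of a finite measure on $(0,1]$. Its logarithm is therefore a convex nonincreasing function of $y^2$. On the other hand,
$$g(x+y)+g(x-y)=2g(x)+g''(x)y^2+\tfrac1{12}g''''(x)y^4+O(y^6).$$
Hence $g''\le0$ and $g''''\ge0$ everywhere. A convex function bounded above on the whole line is constant, so $g''$ is constant. Thus $e^g$ is a normal density, and dividing characteristic functions gives the result. ∎

### 2.2 *Proof of Theorem 1 from Theorem 2*

We use two standard results.

The first is Stein's bound for a dependency graph (Ross, 2011, Section 3.2). Let centred variables $X_i$ have a dependency graph with degrees less than $d$, and let their sum have variance $\lambda^2>0$. Then the Wasserstein distance of the sum from $N(0,\lambda^2)$ is at most
$$d^2\lambda^{-2}\sum E|X_i|^3+3d^{3/2}\lambda^{-1}\Big(\sum EX_i^4\Big)^{1/2}.$$

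The second is Bonami's inequality (O'Donnell, 2014): a polynomial $P$ of degree $k$ in independent fair signs satisfies $EP^4\le 9^k(EP^2)^2$.

In this subsection constants may depend on $h$. Put $L=K^{49}$, $X=f(\mathbf A)-Ef$ and $X'=f(\mathbf A')-Ef$. Let $W=(X+X')/2$ and $Y=(X-X')/2$. Given $\Gamma$, expand
$$X=\mu+\sum_{I\neq\emptyset}\gamma_I\prod_{k\in I}\xi_k .$$
By (i), $W$ and $Y$ are the even and odd parts of this expansion. Let $w^2$ and $y^2$ be their conditional variances.

Suppose $\Gamma$ is as in (iii). The monomials that occur have degree at most $2h$ and coefficients $O(L)$, and each shares a sign with $O(L)$ others. They are orthogonal and have constant absolute value. Stein's bound therefore gives, for all real $\alpha,\beta$,
$$E\big(e^{i(\alpha W+\beta Y)}\mid\Gamma\big)=e^{i\alpha\mu-\alpha^2w^2/2-\beta^2y^2/2}+O\big((|\alpha|+|\beta|)L^3\big).\tag{1}$$

Let $Z^2=\mu^2+w^2+y^2=E(X^2\mid\Gamma)$. We claim that there are constants $B,\kappa>0$ such that $E(X^2X'^2\mid\Gamma)\ge\kappa Z^4$ whenever $Z\ge BL^3$. If not, take counterexamples with $Z/L^3\to\infty$ and $E(X^2X'^2\mid\Gamma)/Z^4\to0$. By (1), along a subsequence $(W,Y)/Z$ converges to a pair $(W_0,Y_0)$ of independent, possibly degenerate, normal variables with $EY_0=0$ and $EW_0^2+EY_0^2=1$. Fatou's lemma gives $W_0^2=Y_0^2$ almost surely, which is impossible.

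Now use Bonami's inequality, the independence of $X$ and $X'$, and the bound $|X|=O(N^2)$ for the exceptional $\Gamma$. We obtain
$$EX^4=O\big(E(X^2X'^2)+L^{12}+N^{8}N^{-10}\big)=O(\sigma^4).$$
So every subsequential limit $U$ of $X/\sigma$ has mean 0 and variance 1. Since $EZ^2=\sigma^2$, we may pass to a further subsequence along which $(\mu,w,y)/\sigma$ converges in distribution. As $L^3/\sigma\to0$, equation (1) shows that $U$ satisfies the hypothesis of Lemma 1. Hence $U$ is standard normal. ∎

## 3. SOME PROPERTIES OF A RANDOM MATRIX

In Sections 3 and 4, $N$ is large, implied constants are absolute, and $\kappa$ is a positive absolute constant that may change from line to line. Everything said about rows applies also to columns.

We use Chernoff's bound in the following form. A sum of independent Bernoulli variables, or a hypergeometric variable, with mean $\mu$ lies in $[\mu/2-K,\,2\mu+K]$ except with probability $2^{1-K}\le2N^{-100}$.

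### 3.1 *One row and two rows*

For rows $u,v$ with $\Delta=r_u-r_v\ge0$, let $b_{uv}$ be the number of columns $x$ with $a_{ux}=0$ and $a_{vx}=1$.

**Lemma 2.** (a) *The number of 1's of a given row in a given set of columns is distributed as a sum of independent Bernoulli variables.*

(b) *There is a number $\beta_{uv}\ge 0$ such that $\beta_{uv}/4-K\le b_{uv}\le4\beta_{uv}+K$ except with probability $N^{-97}$.*

*Proof.* A polynomial has the *half-plane property* if it does not vanish when all its variables have positive real part. Elementary symmetric polynomials have this property. It is preserved by products, by differentiation and by setting a variable to zero, unless the result vanishes identically (Choe *et al.*, 2004). It is therefore preserved by taking a nonzero coefficient. The polynomials $1+zy$, $z+y$ and $1+zy+y^2=y(y^{-1}+z+y)$ also have it.

Let $E_i$ be the elementary symmetric polynomial of degree $r_i$ in those variables $y_x$ for which $(i,x)$ is not structural.

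(a) Let $X$ count the 1's of row $u$ in the set $Z$. Take the coefficient of $\prod y_x^{c_x}$ in
$$\prod_{x\in Z}(1+zy_x)\prod_{x\notin Z}(z+y_x)\prod_{i\ne u}E_i,$$
where the first two products omit the structural cell of row $u$. This coefficient is a power of $z$ times $\sum_{\mathbf A}z^{2X}$. So all zeros of the generating function of $X$ are real and nonpositive, which proves (a).

(b) Take the same coefficient in $\prod_xg_x\prod_{i\ne u,v}E_i$. Here $g_x=1+zy_x$ if $(u,x)$ or $(v,x)$ is structural, and $g_x=1+zy_x+y_x^2$ otherwise. The result is $\sum_bn_bz^{2b+\Delta}$, where $n_b$ counts the fillings of the other rows that leave exactly $2b+\Delta$ columns needing a single 1, and no column overfilled or needing more than it can take.

Apart from a possible factor $z$, this is a polynomial in $z^2$ with real zeros. By Newton's inequalities its support is an interval, on which $(b+\lfloor\Delta/2\rfloor+1)\,n_{b+1}/n_b$ is nonincreasing.

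For $b\ge0$ put $\nu_b=n_b\binom{2b+\Delta}{b}$. The number of matrices with $b_{uv}=b$ is at most $\nu_b$. For $b\ge1$ it is at least $\nu_b/N^2$, since the structural zeros force at most one of the single 1's into each of the two rows.

We have
$$(b+1)\frac{\nu_{b+1}}{\nu_b}=\frac{n_{b+1}}{n_b}\cdot\frac{(2b+\Delta+1)(2b+\Delta+2)}{b+\Delta+1}.$$
One factor in the last numerator equals $2(b+\lfloor\Delta/2\rfloor+1)$, and the other lies between $b+\Delta+1$ and twice that. So the left side lies between a nonincreasing function of $b$ and twice that function.

If $\nu_b=0$ for all $b\ge1$, take $\beta_{uv}=0$. Otherwise let $\beta=\beta_{uv}$ maximize $\nu_b$ over $b\ge1$. Then $\nu_{b+1}\le\nu_b/2$ for $b\ge4\beta+3$, and $\nu_b\le\nu_{b+1}/2$ for $b+1\le\beta/4$. Summing the two geometric tails proves (b). ∎

### 3.2 *Classes of lines*

For rows $u,v$, let $T_{uv}$ be the set of columns in which their two cells are non-structural and contain exactly one 1. The *split* of $u,v$ is the subset of $T_{uv}$ in which the 1 lies in row $u$. Given everything else, the split is a uniform subset of a fixed size. Splits of disjoint pairs of rows are conditionally independent.

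Call the pair *balanced* if either $|T_{uv}|<800K$, or each of the two rows has at least $|T_{uv}|/400$ of the 1's in $T_{uv}$. This property does not depend on the split.

**Lemma 3.** *The rows can be divided into at most $K/2$ classes, each consisting of all rows whose sums lie in some interval, so that any two rows of a class are balanced except with probability $N^{-97}$.*

*Proof.* Call $u,v$ *separated* if $r_u-r_v\ge40\beta_{uv}+20K$. If they are not separated and the bounds of Lemma 2(b) hold, then $|T_{uv}|\le162b_{uv}+180K$. Each row has at least $b_{uv}-1$ of the 1's in $T_{uv}$, so the pair is balanced.

Go through the values of the row sums in decreasing order. Start a new class whenever the next value would bring a separated pair into the current class. Suppose $g\geq 2$ classes result. For each $i<g$ there is a separated pair $u_i,v_i$, with $u_i$ in class $i$ and $v_i$ of largest sum in class $i+1$. In the sequence $u_1,v_1,u_3,v_3,\dots$ the row sum falls by at least $20K$ at each step, and at least $(g-1)/2$ of the steps join separated rows.

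Starting from $\mathbf A$, move a 1 within its column from each row of this sequence to the next, in order. Consider a step from $u$ to $v$, with $b=b_{uv}$ computed in $\mathbf A$ and $\Delta=r_u-r_v$. It can be made in at least $b+\Delta-1$ ways, and afterwards a 1 can be moved back in at most $b+1$ ways.

The final matrices lie in one of the classes in the definition of $M$. From each matrix of that class, make the backward moves uniformly at random for as long as this is possible. Adding the probabilities of all the resulting paths gives
$$M|\mathfrak C|\ \ge\ \sum_{\mathbf A}\ \prod_{\text{steps}}\frac{b+\Delta-1}{b+1}.$$
Every factor is at least 1. By Lemma 2(b), for at least half of the matrices every separated step contributes at least 2. Hence $g\le2\log_2M+3\le K/2$. ∎

We need two consequences of resampling a split. Fix a set of columns and a value 0 or 1. Let $X_u$ count the non-structural cells of row $u$ that lie in these columns and have this value. Outside $T_{uv}$, rows $u$ and $v$ agree except in two columns at most. Therefore
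$$EX_u\ge EX_v/400-O(K)\quad\text{if $u$ and $v$ are in the same class.}\tag2$$
Next, if $r_u>r_v$, then row $u$ has at least half of the 1's in $T_{uv}$. Therefore
$$P(a_{ux}=1)\ge P(a_{vx}=1)\quad\text{if $r_u>r_v$ and $(u,x)$ is not structural.}\tag3$$

### 3.3 *Types of blocks*

A class is *large* if it has at least $K^3$ lines. A *block* $R\times C$ is the product of a row class and a column class. It is *wide* if $R$ or $C$ is large.

Order the classes by their sums. Give $R\times C$ *type* 1 if some wide block $R'\times C'$ with $R'\le R$ and $C'\le C$ has expected proportion of 1's at least $1/2$. Otherwise give it type 0. A cell is *typical* in a matrix if it is non-structural and its entry equals the type of its block. It is *plain* if it is typical in both $\mathbf A$ and $\mathbf A'$.

In a wide block, the expected proportion of typical cells is at least $1/3$. Indeed, at most a proportion $K^{-3}$ of its cells are structural, and this settles type 0. For type 1, apply (3) to rows and to columns, passing through whichever of $R'\times C$ and $R\times C'$ is wide.

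Let $R$ be a large row class. For $u\in R$ and $\tau\in\{0,1\}$, consider the expected number of non-structural cells of row $u$ that lie in blocks of type $\tau$ and have entry $1-\tau$. Let $D_R$ be the largest of these numbers, attained with $\tau=\tau_R$. Call $R$ *light* if $D_R<K^2$, and *heavy* otherwise.

**Lemma 4.** *Except with probability $N^{-85}$, the following hold for every large class $R$.*

(a) *Each row of $R$ has $O(D_R+K)$ cells that are not plain.*

(b) *If $R$ is heavy and $u,v\in R$ are distinct, there are at least $\kappa D_R$ columns $x$ such that $(v,x)$ is plain with value $\tau_R$ and $(a_{ux},a'_{ux})=(1,0)$. The same holds with $(0,1)$.*

(c) *If $R$ is heavy, then for any four columns at least $\kappa|R|$ rows of $R$ are plain in all four.*

*Proof.* We apply Chernoff's bound $O(N^6)$ times and discard the exceptional events. We also assume that all pairs within a class are balanced in both matrices.

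Part (a) follows from Lemma 2(a). That lemma and (2) also give, in each matrix:

- every column has at least $\kappa|R|$ typical cells in $R$;
- if $R$ is heavy, every row of $R$ has at least $\kappa D_R$ non-structural entries $1-\tau_R$ in blocks of type $\tau_R$.

For (b) we use a thinning step. Let $Z$ be a set of columns determined by at most three rows of the two matrices. Let row $u\in R$ of one of the matrices be different from those three. We claim that it is typical in at least $\kappa|Z|-O(K)$ columns of $Z$.

Take $w\in R$ different from all four indices, and condition on everything but the split of $u,w$ in that matrix. This fixes the set $Z_w$ of columns of $Z$ in which at least one of $u,w$ is typical. By balance and Chernoff's bound, $u$ is typical in at least $|Z_w|/800-O(K)$ of them. This holds for all $w$ simultaneously. By the first statement above, some $w$ has $|Z_w|\ge\kappa|Z|$, which proves the claim.

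Start with the $\kappa D_R$ columns supplied by the second statement for row $u$ of $\mathbf A$. Thin them in turn by row $u$ of $\mathbf A'$, row $v$ of $\mathbf A$ and row $v$ of $\mathbf A'$. Since $D_R\ge K^2$, this proves one half of (b). Interchanging the matrices proves the other. In particular, $|T_{uv}|\ge\kappa K^2$ in both matrices.

In (c) there are eight requirements, each asking that a row be typical in a given column of a given matrix. We add them one at a time. Suppose that $\kappa|R|$ rows meet the first $j$ requirements. We know that $\kappa|R|$ rows meet the next one.

Call a pair of rows *eligible* if it has no structural zero in the four columns and each of these $j+1$ requirements is met by at least one of its rows. There are at least $\kappa|R|^2$ eligible pairs. Fix in advance a partition of all pairs from $R$ into at most $|R|$ matchings. Some matching then has $\kappa|R|$ eligible pairs.

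For each matching, condition on everything but the splits of its pairs in both matrices. This fixes eligibility. Each eligible pair independently contains, with probability at least $\kappa$, a row meeting all $j+1$ requirements. Chernoff's bound completes the induction. ∎

## 4. CUTTING THE ALTERNATING CYCLES

### 4.1 *Configurations*

A cell in which $\mathbf A$ and $\mathbf A'$ differ holds an *edge*. The edge is positive if the 1 is in $\mathbf A$, and negative otherwise. A line $u$ has equally many edges of each sign, say $k_u$.

In each line, match the positive edges with the negative edges uniformly at random. A matched pair is a *visit* at that line. Each edge belongs to one row visit and one column visit, so the visits link the edges into closed alternating *trails*. Number the edges uniformly at random, and *mark* each visit independently with probability $\eta=K^{-3}$.

The result is a *configuration* $\omega$. Its probability is $\prod_u(k_u!)^{-1}$, the product being over all lines, times a factor that depends only on the numbers of edges and of marks.

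We identify an edge with its number, so that it can be moved to another cell. The *skeleton* of $\omega$ is the list of its row visits and column visits, as pairs of numbers, together with their marks. It does not say in which cells the edges lie.

A *segment* is the part of a line that lies in one block.

### 4.2 *The cutting procedure*

The procedure leaves $\omega$ unchanged. It maintains a collection of *pieces* and a set of *used* cells. A piece is a cycle of edges of alternating signs, joined alternately by row links and column links. Initially the pieces are the trails, the links are the visits, and no cell is used. A segment $\{u\}\times C$ is *full* if $C$ is large and at least $|C|/K$ of its cells are used.

**Algorithm.** Perform $K^{33}$ rounds. In each round, take the pieces present at its start in the order of their least edges. If a piece has at least two untried marked visits, choose a pair of them uniformly and subject it to the following *trial*. Let the two visits be at lines $u$ and $v$. We describe the case where $u$ is a row.

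1. If $u=v$, the trial succeeds.
2. Otherwise the trial is *void* in any of these cases:
   - $u$ and $v$ are not in the same class;
   - one of the four edges lies in a used cell;
   - $\{u\}\times C$ or $\{v\}\times C$ is full, where $C$ is the column class of one of the four edges.
3. In the remaining case, the *frame* of the trial is the set of cells of rows $u,v$ in the columns of the four edges. The trial is *open* if the frame has eight cells, none of them used. It is *clear* if, in addition, the four cells not occupied by its edges are non-structural and all hold the same value in both matrices. A clear trial succeeds with probability $1/2$, and in all other cases the trial fails. Whatever the outcome, the cells of the frame become used.
4. If the trial succeeds, delete the two visits from the piece and close each of the two resulting arcs by a *new link*. This gives two pieces.

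Each arc has an even number of edges, so its ends have opposite signs and Step 4 does produce pieces.

The *record* lists the outcome and the frame, if any, of each trial. It also lists the two new links of each successful trial and the two visits of every other trial.

### 4.3 *Switching along the pieces*

Suppose that $\omega$ yields the record $\rho$ and the final pieces $P_1,\dots,P_p$. For $\xi\in\{\pm1\}^p$ define $\omega_\xi$ as follows.

First multiply the signs of the edges of $P_k$ by $\xi_k$. Then, for each successful trial, replace its two visits by the two marked visits that join the positive edge of one new link to the negative edge of the other.

If the trial has a frame, say in rows $u,v$, we also rearrange the frame. Its four edges keep their columns. The least of them keeps its row, and its new partner goes into that row. The other two edges go into the other row. The four vacant cells receive the common value found in Step 3.

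**Lemma 5.** *Each $\omega_\xi$ is a configuration, and $P(\omega_\xi,\rho)=P(\omega,\rho)$. With the record $\rho$, it has the same final pieces as $\omega$ apart from signs, and $(\omega_\xi)_{\xi'}=\omega_{\xi\xi'}$.*

*Proof.* Successful frames are disjoint, so the rearrangements do not conflict. Every line keeps its number of visits and its number of cells with a 1 in both matrices. Hence the marginals are preserved, and $\omega_\xi$ has the same probability as $\omega$.

At any stage, consider the cycles formed by the new links made so far together with the remaining visits of $\omega_\xi$. They have the same edge sets as the pieces of $\omega$ at that stage. This is clear at the end. It follows at earlier stages by backward induction, because either way of joining two new links crosswise merges their two cycles.

Corresponding pieces have equally many untried marked visits. So, as long as the two records agree, the corresponding pair is chosen with the same probability. This pair lies at the same two lines. It remains to compare the outcomes.

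An edge never leaves its block, and it moves only inside a successful frame. At any time such a frame is either wholly used or wholly unused. Hence a trial is void for $\omega_\xi$ exactly when it is void for $\omega$.

The edges of a failed trial lie in unused cells before the trial and in used cells after it. They therefore lie in no successful frame, and the frame of the trial is unchanged. If the failed trial is open, its frame is disjoint from all successful frames. It is then clear for both configurations or for neither.

Finally, a successful trial with a frame is clear for $\omega_\xi$ by construction. Thus $\rho$ has the same conditional probability for both configurations. The remaining assertions follow from the construction. ∎

### 4.4 *Good configurations*

A visit is *turning* if its two edges lie in blocks of the same type. That type is then the *type* of the visit. A *stretch* is a set of consecutive visits of a trail.

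Every stretch of $K+1$ visits contains a turning visit. To see this, give the column classes heights $1,2,\dots$ in decreasing order of their sums. A row class forms blocks of type 1 with exactly the first $g$ of them, for some $g$. Give it height $g+\frac12$. At a visit that is not turning, the height of the line lies strictly between the heights of the preceding and following lines. Along a stretch of such visits the heights are therefore strictly monotone, and there are at most $K$ classes.

The *neighbourhood* of a visit at a line $u$ of a light class consists of all visits with an edge in $u$. The neighbourhood of any other visit consists of that visit and the visits adjacent to it on its trail. A visit is *isolated* if it is marked and is the only marked visit in its neighbourhood.

**Definition.** A configuration is *good* if (a), (b) and (c) of Lemma 4 hold, together with the following.

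(d) If $u,v$ are distinct rows of a heavy class $R$, then at least $\kappa D_R$ visits at $u$ are *movable to $v$*. This means that the cells of row $v$ in the two columns of the visit are plain with value $\tau_R$.

(e) Each of the following sets $\mathcal V$ has between $\eta|\mathcal V|/2-K$ and $2\eta|\mathcal V|+K$ marked visits:

- a stretch;
- the visits of a stretch that are at a given line;
- the visits of a stretch that have an edge in a given line;
- all visits with an edge in a given line, segment or block.

(f) Every stretch of $\ell$ visits has at least $\kappa\eta\ell K^{-5}-O(K)$ isolated turning visits.

**Lemma 6.** *A configuration is good except with probability $N^{-80}$.*

*Proof.* Assume the conclusions of Lemma 4. For $u$ in a heavy class $R$, (a) and (b) give
$$\kappa D_R\le k_u=O(D_R).\tag4$$
The number of visits that match edges of the two sets in (b) is hypergeometric, with mean at least $\kappa D_R$. This gives (d). Property (e) is Chernoff's bound for $O(N^5)$ sets.

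By (a), a neighbourhood has $O(K^2)$ members, and a visit belongs to $O(K^2)$ neighbourhoods. So a stretch of $\ell$ visits contains at least $\kappa K^{-4}\lfloor \ell/(K+1)\rfloor$ turning visits with disjoint neighbourhoods. These are isolated independently, each with probability at least $\eta/2$. This gives (f). ∎

### 4.5 *A long piece is likely to be cut*

The *history* before a trial consists of the skeleton and the record so far. It determines the pieces, the used cells and the untried visits.

Suppose that the next trial is in a piece with $t$ untried marked visits. Call two of these visits *distant* if each arc between them contains at least $tK^{-11}$ of the others. The trial makes *progress* if it succeeds on a distant pair.

**Lemma 7.** *If $\mathcal H$ is such a history and $t\ge K^{45}$, then*
$$P(\text{progress}\mid\mathcal H)\ge\kappa K^{-20}\,P(\omega\text{ is good}\mid\mathcal H).$$

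*Proof.* Call a pair of untried marked visits *ready* if they are at the same line or their trial would be clear. Call the pair a *candidate* if

- both visits are isolated and turning, and they have the same type;
- they are at different lines of one large class;
- their edges lie in four different crossing lines.

We first count such pairs in a good configuration compatible with $\mathcal H$. Let $P$ be the piece. Each round has made at most one trial in an ancestor of $P$. So $P$ has at most $2K^{33}$ tried visits, and its visits form at most $K^{33}$ stretches. When (e) or (f) is summed over these stretches, the total error is $O(K^{34})=O(tK^{-11})$.

If some line carries at least $tK^{-10}$ of the $t$ visits, there are at least $\kappa t^2K^{-20}$ distant ready pairs. Suppose that no line does.

By (e), $P$ then has $O(tK^{-10}/\eta)$ visits at any line $x$. A visit with an edge in $x$ is at $x$, or is adjacent to a visit of $P$ at $x$, or is at the end of a stretch. Using (e) again, we find that
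$$\text{only }O(tK^{-10})\text{ marked visits of }P\text{ have an edge in any given line.}\tag5$$

By (e) and (f), $P$ has at least $\kappa tK^{-5}$ untried isolated turning visits. Hence a set $\mathcal E$ of at least $\kappa tK^{-6}$ of them have the same type and lie in one class $R$, say of rows. This class is large, since otherwise $|\mathcal E|\le tK^{-7}$. By (5), all but a proportion $O(K^{-4})$ of the pairs from $\mathcal E$ are distant candidates.

Suppose that $R$ is light. If a visit of $\mathcal E$ is at row $u$, no other marked visit has an edge in that row. So no cell of row $u$ is used, and every candidate pair from $\mathcal E$ gives an open trial. Moreover, row $u$ has only $O(K^2)$ cells that are not plain. By (5), only $O(tK^{-8})$ visits of $\mathcal E$ have an edge in the columns of those cells. Thus all but a proportion $O(K^{-2})$ of the pairs from $\mathcal E$ are distant and ready.

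We have shown that in every good configuration compatible with $\mathcal H$, at least $\kappa t^2K^{-20}$ distant pairs are either ready or candidates in a heavy class. A ready pair, if chosen, succeeds with probability at least $1/2$. It therefore suffices to prove, for each fixed pair $i,j$, that
$$P(\mathcal H,\ i,j\text{ ready})\ \ge\ \kappa\,P(\mathcal H,\ \omega\text{ good},\ i,j\text{ a candidate in a heavy class}).\tag6$$

Take $\omega$ in the event on the right. Let $i,j$ have type $\tau$ and be at rows $u,v$ of $R$. Write $D=D_R$.

*Few cells are used.* Each cell of a frame either holds an edge of its trial or is the mate of such an edge in the other line of the trial. The mate lies in the same block as the edge. Together with (e) and (4), this gives three bounds.

- A block $R\times C$ has $O(\eta|R||C|+K)=O(|R||C|/K^2)$ used cells. So only $O(|R|/K)$ rows of $R$ have a full segment in it.
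- A segment $R\times\{x\}$ has $O(|R|/K)$ used cells. Trials between rows contribute $O(\eta|R|+K)$, and by Step 2 trials between columns contribute at most $|R|/K+4$.
- In any row of $R$, only $O(\eta D+K)=O(D/K)$ cells are used or hold an edge of a marked visit.

*The switching.* Choose distinct rows $u^*,v^*\in R\setminus\{u,v\}$ whose cells in the four columns of $i$ and $j$ are plain and unused. Require also that they have no full segment in the classes of these columns. By (c) and the first two bounds, there are at least $\kappa|R|^2$ choices.

Move $i$ to $u^*$ by exchanging the contents of rows $u$ and $u^*$ in the two columns of $i$. In each matrix this transfers $1-2\tau$ units of row sum from $u$ to $u^*$. To restore the sums, move in the same way one of the movable visits provided by (d). Move it from $u^*$ to $u$ if $\tau_R=\tau$, and from $u$ to $u^*$ otherwise.

We require that this compensating visit avoid the four columns, that it share no edge with a marked visit, and that the four cells it exchanges be unused. By the third bound there are at least $\kappa D$ choices. Do the same for $j$, $v$ and $v^*$, and call the result $\omega^*$.

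The configuration $\omega^*$ has the same skeleton as $\omega$. At most two visits have passed between $u$ and $u^*$, and likewise between $v$ and $v^*$. Hence (4) gives $P(\omega^*)\ge\kappa P(\omega)$.

*The history is nearly as likely.* Since $i$ and $j$ are isolated and untried, no edge of a tried visit has moved. Every earlier trial therefore has the same lines and frame, and is void or open exactly as before.

The only used cells whose contents can have changed are the four vacated by $i$ and $j$. They lie in no successful frame, since such a frame contains no edges except its own. Open frames are disjoint, so at most four failed open trials are affected. Each of these still fails with probability at least $1/2$. Thus
$$P(\mathcal H\mid\omega^*)\ge P(\mathcal H\mid\omega)/16 .$$
By the choice of $u^*$ and $v^*$, the pair $i,j$ is ready in $\omega^*$.

*Counting.* Each $\omega$ admits at least $\kappa|R|^2D^2$ switchings. Conversely, $\omega^*$ determines $R$, $u^*$ and $v^*$. To recover $\omega$ we need only specify $u$, $v$ and the two compensating visits. By (4) this can be done in $O(|R|^2D^2)$ ways. This proves (6). ∎

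### 4.6 *Proof of Theorem 2*

Let $\Gamma$ consist of the record and the set $\{\omega_\xi\}$. By Lemma 5, given $\Gamma$, the configuration is uniform on these $2^p$ elements. Fixing one of them as origin expresses $(\mathbf A,\mathbf A')$ as a function of independent fair signs.

Reversing all the signs changes no visit and no position, which gives (i). A cell outside the successful frames depends on at most one sign. A successful frame depends only on the signs of the pieces that contain its two new links. This gives (ii).

For (iii), Lemma 6 and Doob's maximal inequality show that, except with probability $2N^{-80}$, we have $P(\omega\text{ is good}\mid\mathcal H)\ge1/2$ at all times.

Follow the piece that contains a given edge. As long as the last inequality holds and the piece has at least $K^{45}$ untried marked visits, each round makes progress with conditional probability at least $\kappa K^{-20}$. Progress multiplies the number of these visits by at most $1-K^{-11}$, so it can occur at most $K^{12}$ times. A binomial variable with parameters $K^{33}$ and $\kappa K^{-20}$ is at most $K^{12}$ with probability less than $N^{-100}$.

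Take a union bound over the edges. Except with probability $N^{-10}$, the configuration is good and every final piece has fewer than $K^{45}$ untried marked visits. Summing (e) over its stretches shows that such a piece has $O(K^{48})$ edges. An edge lies in at most one successful frame, so the sign of the piece affects $O(K^{48})\le K^{49}$ cells. ∎

## 5. EXAMPLES

**Example 1 (P-stable families).** P-stability goes back to Jerrum and Sinclair (1990). In the form used for our setting by Erdős *et al.* (2026), it asks that
$$\sum_{v,x}|\mathfrak C(\mathbf r+\mathbf e_v,\mathbf c+\mathbf e_x)|\big/|\mathfrak C|$$
be bounded by a polynomial in $N$. They give many explicit families with this property.

The displayed sum bounds each ratio in the definition of $M$. To see this, take a matrix with row sums $\mathbf r-\mathbf e_u+\mathbf e_v$ and change the first non-structural 0 of row $u$ to 1. For each column in which the change occurs, this map is injective. So $K=O(\log N)$, and we obtain the following.

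**Corollary 1.** *In a P-stable family with $N\to\infty$, every $h$-local statistic ($h$ fixed) with standard deviation at least $(\log N)^{151}$ is asymptotically normal.*

The remaining examples concern digraphs on $n$ nodes.

**Example 2 (dense irregular networks).** Suppose that the degrees are the marginals of a real matrix with zero diagonal and all other entries in $[\delta,1-\delta]$, where $\delta>0$ is fixed. We show that $K=O(\log^2n)$, so that Theorem 1 applies whenever $\sigma\ge(\log n)^{301}$.

Take a matrix in one of the perturbed classes. Direct each off-diagonal cell from its row to its column if its entry is 1, and the other way otherwise. One line $v$ then has one outgoing arc too many, and another line $u$ has one too few.

The number of arcs leaving a set $S$ of lines is determined by the marginals. If $v\in S$ and $u\notin S$, comparison with the real matrix shows that this number is at least $\delta$ times the number of off-diagonal cells with exactly one line in $S$. For $n\ge4$ there are at least $|S||S^c|/4$ such cells, because the bipartite graph of off-diagonal cells has second Laplacian eigenvalue $n-2$.

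So the arcs from $S$ reach at least $\delta|S^c|/4$ further lines. Hence a directed path of length $O(\log n)$ leads from $v$ to $u$. Reversing it gives an element of $\mathfrak C$, and therefore $M\le n^{O(\log n)}$.

In the next two examples we also verify the condition on the variance.

**Lemma 8.** *Let $U$ be a nonempty set of nodes with a common out-degree $d$ and a common in-degree. For a node $j$, let $Q_j$ count the pairs $\{u,v\}\subseteq U\setminus\{j\}$ with $a_{uj}\ne a_{vj}$ and $a_{ju}\ne a_{jv}$. Then*
$$\operatorname{Var}s\ge\frac{1}{18}\Big(\frac{1}{|U|}\sum_jEQ_j-d\Big).$$

*Proof.* Let $V_{uv}$ be the variance of $s$ given everything but the split of rows $u,v$. For a matching on $U$, each term of $s$ involves at most two of the independent splits of its pairs. By the Hoeffding decomposition, $\sum EV_{uv}\le2\operatorname{Var}s$, where the sum is over the matching. The sum over all pairs from $U$ is therefore at most $2|U|\operatorname{Var}s$.

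Write $T=T_{uv}$, and let $T'$ be the corresponding set for columns $u,v$. Put $x_j=a_{ju}-a_{jv}$. As the row split varies, $s$ equals a constant plus $\sum_{j\in T}a_{uj}x_j$. The shares of the two rows in $T$ differ by at most one. So, for $|T|\ge2$, the variance formula for sampling without replacement gives
$$V_{uv}\ge\frac{2}{9(|T|-1)}\sum_{\{j,k\}\subseteq T}(x_j-x_k)^2 .$$

Now average over the column split, which leaves $T$ and $T'$ fixed. Each term with $j$ or $k$ in $T'$ has mean at least 1. The right side therefore has mean at least $|T\cap T'|/9$.

Finally, $\sum_{\{u,v\}}|T\cap T'|=\sum_jQ_j$. The excluded case $|T|=1$ requires $a_{uv}\ne a_{vu}$, so it contributes at most $d|U|$ to this sum. ∎

Suppose that $I_j$ nodes of $U$ point to $j$, that $O_j$ are pointed to by $j$, and that $o_j$ do both. Then
$$Q_j=o_j\big(|U\setminus\{j\}|-I_j-O_j+o_j\big)+(I_j-o_j)(O_j-o_j).\tag7$$

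**Example 3 (regular networks).** Let all degrees equal $d$. In a perturbed class, one line has two more 1's than another, and moving one of them restores the marginals. So $M\le n$.

Complementation changes $s$ by a constant, so we may assume $d\le(n-1)/2$. Take $U$ to be the set of all nodes. Then (7) gives $Q_j\ge d^2/2$, and hence $\operatorname{Var}s\ge(d^2-2d)/36$.

**Corollary 2.** *In a uniformly random $d$-regular digraph, $s$ is asymptotically normal whenever $\min(d,n-1-d)\ge(\log n)^{151}$.*

**Example 4 (heavy tails).** The next result includes power laws with exponent between 2 and 3 in which each node has equal in-degree and out-degree.

**Corollary 3.** *Fix $0<a<1$ and $\varepsilon>0$. Suppose that the degrees are realizable and satisfy the following.*

- *The $k$-th largest out-degree and the $k$-th largest in-degree are $O((n/k)^a)$.*
- *At least $\varepsilon n$ nodes share one pair of positive out- and in-degrees.*
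- *$\sum_jr_jc_j\ge n^{1+\varepsilon}$.*

*Then $s$ is asymptotically normal.*

*Proof.* Here constants may depend on the hypotheses. The number of arcs has order $n$. Let $r^*$ be the sum of the $c_{\max}+1$ largest row sums, and $c^*$ the sum of the $r_{\max}+1$ largest column sums. Both are $O(n^{2a-a^2})=o(n)$.

We bound $M$ by a short alternating path, as Gao and Greenhill (2021) do in their study of stability. Take a matrix with row sums $\mathbf r-\mathbf e_u+\mathbf e_v$, and a 1 at $(v,x)$. For all but $r^*+c^*+1$ of the cells $(w,y)$ that contain a 1, both $(w,x)$ and $(u,y)$ are non-structural 0's. Move the 1 at $(v,x)$ to $(w,x)$, and the 1 at $(w,y)$ to $(u,y)$. The result lies in $\mathfrak C$. Hence $M\le N^3$.

Let $U$ be the set of nodes in the second hypothesis, and fix $j$. Consider the switches along alternating rectangles that move a 1 of column $j$ from a row outside $U$ to a row in $U$. By the same exclusions, a matrix admits at least $\kappa n(c_j-I_j)$ such switches. It admits $O(nI_j)$ reverse switches. So $EI_j\ge\kappa c_j$, and similarly $EO_j\ge\kappa r_j$.

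By Lemma 2(a), $E(I_jO_j)\ge\kappa r_jc_j$ whenever $\min(r_j,c_j)\ge K^2$. The other nodes contribute $O(nK^2)$ to $\sum r_jc_j$. All degrees are $o(n)$, so (7) gives $Q_j\ge I_jO_j$. Lemma 8 now yields $\operatorname{Var}s\ge\kappa n^{\varepsilon}$, and Theorem 1 applies. ∎

## 6. COMPARISON WITH OTHER RESULTS

The closest limit theorems known to us concern undirected graphs. McKay, Wormald and Wysocka (2004) treat short cycles in regular graphs of slowly growing degree. Barbour and Röllin (2019) and Janson (2020) treat local statistics of sparse graphs through the configuration model. Sah and Sawhney (2023) treat subgraph counts in dense regular graphs. These papers also cover statistics, such as triangle counts, that are not local in our sense, and several of them identify the variance.

For digraphs, Greenhill and McKay (2009) and Liebenau and Wormald (2023) obtain enumeration formulae and edge or subgraph probabilities for nearly regular degrees. Greenhill *et al.* (2026) count oriented graphs, and so find $P(s=0)$, under a sparsity condition. Feng *et al.* (2026) develop tests of reciprocity in a different model, where the dyads are independent and the degrees are not fixed.

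We know of no earlier central limit theorem for $s$ that covers the whole range of Corollary 2 or the degrees of Corollary 3, or that needs no assumption on the degrees beyond P-stability and a polylogarithmic lower bound on the variance.

Several of our tools are borrowed. The decomposition of the difference of two matrices into alternating cycles is standard in the study of switch chains (Kannan, Tetali and Vempala, 1999). Averaging over the matchings at each vertex appears in Cooper, Dyer and Greenhill (2007). Resampling a split is the move of Verhelst (2008), and it is central to Fu, Qin and Wang (2026). The use of the half-plane property for degree constraints follows Wagner (2009). Switching one arc at a frame is the familiar reversal of a segment of a tour. What we believe to be new is the exact decomposition of Theorem 2 and its use through Lemma 1.

## 7. CONCLUSIONS

For P-stable marginals, the null distribution of the number of reciprocal pairs is asymptotically normal once its standard deviation exceeds a fixed power of $\log n$. In that case a test of reciprocity at a fixed level needs, asymptotically, only the mean and the variance.

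We have not given formulae for these two moments or a rate of convergence. The exponent 150 is an artefact of the proof, so the theorem gives no numerical guarantee for a network of practical size. Theorem 1 also says nothing when $M$ is exponentially large, as can happen for marginals close to those of a triangular matrix. We do not know whether $\operatorname{Var}s\to\infty$ alone implies asymptotic normality for arbitrary degrees.
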